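# Near-ties are rare: planning rates and closed-loop guarantees for contracting dual switching systems with typical costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted control of discrete-time nonlinear systems in which some switches are controlled, some are random, and some may be adversarial. The state space is compact, costs and probabilities are Lipschitz, and the modes contract exponentially along admissible sequences. Fix an initial state. We prove that, for typical costs, the probability that a near-optimal trajectory meets a tie up to $\varepsilon$ at a given step is $O(\varepsilon^{1-\eta})$ for every $\eta>0$, uniformly over the steps. Typical means almost every member of a finite-dimensional family of switching prices added to any Lipschitz cost or, without an adversary, a prevalent cost.

Three consequences follow for such costs. The first two assume that the random switches form an irreducible, non-deterministic Markov chain, whose complexity $\beta\in(0,1)$ we compute from a spectral radius. First, optimistic planning with budget $n$ certifies the value with gap $n^{-(1-\beta)/\beta+o(1)}$, whatever the number of controlled modes. No other expansion rule for the same tree bounds has a better exponent. Second, decisions certified up to $\varepsilon$ lose only $O(\varepsilon^{1+1/\beta-\eta})$ in closed loop, and this exponent cannot be improved in general. Third, the optimal closed loop has finitely many ergodic steady states and converges exponentially, in distribution, to a periodic regime.

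*Key words:* Switched systems; dual switching; optimal control; planning; action gap.

## 1 Introduction

In a dual switching system, a controller selects some of the modes while faults or other disturbances select the rest [2]. For nonlinear modes, tree search is one of the few ways to obtain guaranteed performance. Buşoniu, Daafouz, Bragagnolo and Morărescu [4] used optimistic planning [12] to certify the discounted cost when the switches are all controlled, all adversarial, or all random. They showed that receding-horizon control retains the open-loop guarantee. They named stability, dual switching and further switching constraints as the next questions.

These questions share an obstacle. When two decisions have almost the same value, a planner must explore both, the controller may choose the wrong one, and the optimal feedback is close to a discontinuity. Under random switching such near-ties cannot in general be avoided. It is also unclear how often they occur. The noise takes finitely many values, so it provides no density, and the optimal controller itself may steer the state toward the ties.

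We show that contraction prevents this for typical costs. Our main result, Theorem 7, bounds the probability of an $\varepsilon$-tie by $O(\varepsilon^{1-\eta})$. It holds for every discount factor, in any dimension, and under any switching constraint described by a finite automaton. Proposition 8 specifies which costs are typical. For contracting systems with such costs, we deduce the following.

- With irreducible, non-deterministic Markov disturbances, *controlled and adversarial switches add nothing to the complexity exponent*. Optimization has the same exponent as evaluating the cost of the uncontrolled chain (Theorem 9).
- The closed-loop loss is at most nearly quadratic in the certified gap. With those Markov disturbances its exponent is $1+1/\beta$ (Theorem 10).
- The optimal closed loop converges exponentially in distribution, up to a finite period, although the feedback may be discontinuous (Theorem 11).

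Planners for stochastic and minimax problems have been analyzed in terms of problem-dependent measures of the near-optimal set [5,3,10]. These analyses do not determine the measure of a typical problem, and in the worst case their exponents deteriorate with the number of controlled modes. Stability of planning-based control was established for deterministic systems in [9], under stabilizability and detectability conditions and with a discount factor close to one. Recent path-complete methods bound the value function under arbitrary switching [17].

It is known that a bound on the probability of near-ties improves the performance of greedy policies. This is the action-gap argument of [6,13], which we use in Theorem 10. In those works the bound is a hypothesis, verified in cases such as finite state spaces or models with bounded densities. Here we derive it.

The closest ideas come from deterministic dynamics. Typical piecewise contractions of an interval are asymptotically periodic [18]. Gaivão and Pires [7] extend this to higher dimensions, assuming transversality and subexponential growth of the itineraries. The last step of our main proof is a weighted form of their argument, but we prove the growth condition. A reduction to zero entropy also underlies the prevalence theorem of [11] for deterministic average costs, and a deterministic discounted problem is studied in [15]. Classical ergodic theorems for random contractions [1] require continuous selection probabilities, which an optimal switching law generally lacks.

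Section 2 states the problem and Section 3 describes the planner. Section 4 proves the main theorem and Section 5 derives its consequences. Section 6 gives examples, and Section 7 concludes.

**List of symbols and notations**

| Symbol | Meaning |
|---|---|
| $x,\ell,\sigma,\omega$ | state, location, decision, random outcome |
| $w,\ f_w,\ M$ | word, its dynamics, bound on the number of letters |
| $g,\gamma,\lambda$ | stage cost, discount factor, contraction rate |
| $p,\ q$ | true and auxiliary outcome probabilities |
| $V,Q,R,\mu$ | value, decision value, regret, margin |
| $n,\ L,B,\ \varepsilon_n$ | budget, lower and upper bounds, gap |
| $c(w),\ \beta$ | discounted probability, complexity of the chain |
| $C$ | constant that may change between occurrences |

## 2 Problem statement

The state space $X$ is a disjoint union of finitely many compact metric spaces $X_\ell$, with distance $d$. The index $\ell$ is called the *location*. Each location belongs either to the controller or to an adversary, and has a finite nonempty set of decisions. After its owner takes a decision $\sigma$, an outcome $\omega$ is drawn from a finite set, depending on $\ell$ and $\sigma$, with probabilities $p(x,\sigma,\omega)$. The state then moves to
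$$x_{k+1}=f_{\sigma_k,\omega_k}(x_k).$$

The triple $(\ell,\sigma,\omega)$ is a *letter*, and we require it to determine the next location. There are at most $M$ letters, with $M\ge2$. A *word* $w$ is a sequence of letters with consistent locations. Its length is $|w|$, and $f_w$ is the composition of its maps. Minimum or maximum dwell times are imposed by storing counters in the location.

A *strategy* selects decisions as a function of the word produced so far. For a fixed $\gamma\in(0,1)$, the controller minimizes and the adversary maximizes
$$\mathrm E\sum_{k\ge0}\gamma^k g(x_k,\sigma_k).$$
The optimal-control and worst-case problems PO and PW of [4] have one player and a single outcome per decision. The stochastic problem PS has a single decision per location.

**Assumption 1** *The functions $g$ and $p$ are Lipschitz in $x$ on each $X_\ell$.*

**Assumption 2** *There are $C>0$ and $\lambda\in(0,1)$ such that $d(f_w(x),f_w(x'))\le C\lambda^{|w|}d(x,x')$ for every word $w$ and all $x,x'$ in its first location.*

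Both assumptions are in force unless stated otherwise. Assumption 2 is incremental exponential stability, and is stronger than the boundedness assumed in [4]. Section 6.3 shows that non-expansion would not suffice.

**Example 1** Affine modes satisfy Assumption 2 whenever their matrix products decay uniformly exponentially along admissible words, for instance under the dwell-time condition of [8]. One takes for $X_\ell$ the closure of the states reachable in location $\ell$ from a bounded set. The modes need not share an equilibrium. □

By the standard theory of discounted games [20], the value $V$ is the unique bounded solution of
$$V(x)=\operatorname*{opt}_\sigma Q(x,\sigma),\qquad Q(x,\sigma)=g(x,\sigma)+\gamma\sum_\omega p(x,\sigma,\omega)V(f_{\sigma,\omega}(x)),\tag{1}$$
where opt is a minimum for the controller and a maximum for the adversary.

The *regret* of a decision is $R(x,\sigma)=|Q(x,\sigma)-V(x)|$. The *margin* $\mu(x)$ is the second smallest regret at $x$, counted with multiplicity. It is $+\infty$ if there is only one decision. Thus $\mu(x)=0$ means a tie.

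**Lemma 3** *$Q$, $R$ and, where finite, $\mu$ are Lipschitz in $x$ on each $X_\ell$. They are also Lipschitz in $g$ for the supremum norm.*

*Proof:* Fix strategies for both players and run them from two states $x,x'$ in one location, coupling the outcomes maximally. While the words agree, the states at step $k$ are within $C\lambda^kd(x,x')$. The probability that the words ever differ is therefore at most $Cd(x,x')$. So the expected costs differ by at most $Cd(x,x')$, uniformly over the strategies. Changing the cost to $g'$ changes each expected cost by at most $\|g-g'\|_\infty/(1-\gamma)$. Both bounds survive minimization and maximization over strategies, and they pass from $Q$ to $R$ and $\mu$. ■

Fix a reference point in each location. Let $x_w$ be the image under $f_w$ of the reference point of the first location of $w$. Then, for every starting state $x$,
$$d(f_w(x),x_w)\le C\lambda^{|w|},\qquad |R(f_w(x),\sigma)-R(x_w,\sigma)|\le C\lambda^{|w|},\tag{2}$$
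and the same bound holds for finite margins.

The *Markov case* is the following special setting. The location records the last outcome $i$. Whatever the decision, the next outcome is $j$ with probability $p_{ij}$, and outcomes of probability zero are omitted. The matrix $(p_{ij})$ is irreducible and has at least one entry in $(0,1)$.

## 3 Background: Optimistic planning with random switches

Adding a constant to the cost, assume $0\le g\le G$ with $G>0$. A planning tree consists of words applied from a root state. Expanding a leaf creates one child for each decision and outcome.

Leaves carry the bounds $L=0$ and $B=G/(1-\gamma)$. Propagating them through (1) gives bounds $L(w,\sigma)\le Q\le B(w,\sigma)$ and $L(w)\le V\le B(w)$ at the inner nodes. Expansions can only tighten these bounds. Let $c(w)$ be $\gamma^{|w|}$ times the product of the outcome probabilities along $w$.

**Algorithm 1** Optimistic planning for dual switching.

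1. Start with the root alone, and repeat steps 2–4 $n$ times.
2. At each inner node, select a decision that minimizes $L(w,\sigma)$ for the controller, or maximizes $B(w,\sigma)$ for the adversary.
3. Follow these decisions and all outcomes from the root, obtaining the *optimistic subtree*.
4. Expand a leaf of this subtree with the largest $c(w)$.
5. Return the root bounds and their gap $\varepsilon_n$. At a controller root, also return a decision minimizing $B(\emptyset,\sigma)$.

The returned decision has regret at most $\varepsilon_n$. The algorithm combines the selection rules of [5] and [3], and reduces to the planners of [4] for PO, PW and PS. It does not use the contraction constants.

**Lemma 4** *Let $y$ be an inner node of the optimistic subtree. Both $B(y)-L(y)$ and the regret of the decision selected at $y$ are at most*
$$\frac G{1-\gamma}\sum_{w}\frac{c(w)}{c(y)},$$
*where $w$ ranges over the leaves of that subtree below $y$.*

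*Proof:* For the selected $\sigma$, the interval $[L(y,\sigma),B(y,\sigma)]$ contains $[L(y),B(y)]$, hence also the value at $y$. It contains the value of $\sigma$ as well. Its length is $\gamma$ times the expected gap of the children under $\sigma$. Induction from the leaves finishes the proof. ■

In the Markov case, consider the matrix with entries $(\gamma p_{ij})^s$, keeping zero entries equal to zero. Its spectral radius is continuous and strictly decreasing in $s$. It exceeds 1 at $s=0$ and equals $\gamma$ at $s=1$.

**Definition 5** *The complexity $\beta\in(0,1)$ is the value of $s$ for which this spectral radius is 1.*

This is the construction used for graph-directed fractals [16]. Let $v$ be a positive right Perron vector at $s=\beta$, and put $H=\max v/\min v$. The *tilted chain*
$$q_{ij}=(\gamma p_{ij})^\beta v_j/v_i$$
is stochastic. The product $q(w)$ of its probabilities along a word satisfies $q(w)/H\le c(w)^\beta\le Hq(w)$. Hence any finite subtree rooted at $y$ that keeps one decision and all its outcomes at each inner node satisfies
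$$H^{-1}\le\sum_{\text{leaves }w}\big(c(w)/c(y)\big)^\beta\le H.\tag{3}$$

In PS, expand exactly the nodes with $c(w)\ge t$. The leaves then have $c(w)$ comparable to $t$, so by (3) their number is of order $t^{-\beta}$. The depth is $O(\log(1/t))$. Thus $\beta$ coincides with the complexity measure of [4, Definition 12].

## 4 Near-ties are rare for typical costs

### 4.1 The margin law

A *law* $q$ is any Lipschitz assignment of probabilities to the outcomes. We will use the true law $p$ and the tilted chain. Regrets and margins are always computed with $p$.

Let $\bar q(w)$ be the largest product of the $q$-probabilities along $w$, over all starting states. A word is *$\varepsilon$-tight* if, from some starting state, all its decisions have regret at most $\varepsilon$. Write $W(k,\varepsilon)$ for the set of such words of length $k$, and
$$Z(k,\varepsilon)=\sum_{w\in W(k,\varepsilon)}\bar q(w).$$
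The empty word is tight and has weight 1. Fix an initial state $\bar x$.

**Definition 6** *A cost is $q$-regular if for every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C$ such that the following hold for all $k\ge0$ and $\varepsilon>0$.*

*(i) $Z(k,\varepsilon_0)\le Ce^{\eta k}$.*

*(ii) For all strategies and all initial states, with outcomes drawn from $q$,*
$$\Pr\big(\text{the first }k\text{ regrets are at most }\varepsilon_0,\ \ \mu(x_k)\le\varepsilon\big)\le C(\varepsilon+\lambda^k)^{1-\eta}.$$

*(iii) If $x_0=\bar x$, this probability is at most $C\varepsilon^{1-\eta}$.*

Consider a family of costs $g_\theta=g+\sum_{i=1}^N\theta_i\varphi_i$ with Lipschitz $\varphi_i$. It is *transversal* on an open set $U\subset\mathbb R^N$ if every closed ball $\Theta\subset U$ has a constant $C$ such that
$$\operatorname{Leb}\{\theta\in\Theta:\mu_\theta(x)\le\varepsilon\}\le C\varepsilon\qquad\text{for all }x\in X,\ \varepsilon>0.\tag{4}$$
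Condition (4) concerns a state chosen before $\theta$. The difficulty is that the visited states depend on $\theta$ through all earlier decisions.

**Theorem 7** *Let Assumptions 1 and 2 hold, and let $g_\theta$ be transversal on $U$. For every law $q$ and every $\bar x$, the cost $g_\theta$ is $q$-regular for almost every $\theta\in U$.*

*Proof:* Subwords of tight words are tight, and $\bar q$ is submultiplicative. So $Z_\theta(k,\varepsilon)$ is submultiplicative in $k$. Also $1\le Z_\theta(k,\varepsilon)\le M^k$, because an optimal feedback generates tight words of total probability one. Define
$$h(\theta)=\inf_{k\ge1,\ \varepsilon>0}\frac1k\log Z_\theta(k,\varepsilon)=\inf_{k\ge1}\frac1k\log Z_\theta(k,0).$$
The two expressions agree because, by compactness, $W_\theta(k,\varepsilon)=W_\theta(k,0)$ for fixed $k$ and small $\varepsilon$. Put $\chi=\log(1/\lambda)$.

*Step 1: a local estimate.* Fix $\theta_0\in U$ and $\eta>0$, and write $h_0=h(\theta_0)$. By submultiplicativity there is $\varepsilon_0>0$ with $Z_{\theta_0}(k,2\varepsilon_0)\le Ce^{(h_0+\eta)k}$ for all $k$. Choose a closed ball $\Theta\subset U$ around $\theta_0$ on which the regrets change by at most $\varepsilon_0$. For $\theta\in\Theta$,
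$$W_\theta(k,\varepsilon_0)\subset W_{\theta_0}(k,2\varepsilon_0),\qquad Z_\theta(k,\varepsilon_0)\le Ce^{(h_0+\eta)k}.\tag{5}$$
Define the weight of the words that end near a tie:
$$D_\theta(k)=\sum_{\substack{w\in W_\theta(k,\varepsilon_0)\\ \mu_\theta(x_w)\le k\lambda^k}}\bar q(w)\ +\ \sum_{j<k}\ \sum_{\substack{w\in W_\theta(j,\varepsilon_0)\\ \mu_\theta(f_w(\bar x))\le\lambda^k}}\bar q(w).$$
The second sum includes only words starting in the location of $\bar x$.

By (5), all these words come from a list independent of $\theta$. The states $x_w$ and $f_w(\bar x)$ are also independent of $\theta$. Applying (4) to each word gives
$$\int_\Theta D_\theta(k)\,d\theta\le Ck\lambda^ke^{(h_0+\eta)k}.$$
Hence $\sum_k\lambda^{-k}e^{-(h_0+2\eta)k}D_\theta(k)$ is integrable. For almost every $\theta\in\Theta$, therefore,
$$D_\theta(k)\le C_\theta\,\lambda^ke^{(h_0+2\eta)k}\qquad\text{for all }k\ge1.\tag{6}$$

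*Step 2: only near-ties create growth.* Fix $\theta$ satisfying (6) and take $k$ large. Suppose a 0-tight word of length $k+1$ consists of $w$ followed by a letter with decision $\sigma$. By (2), $R_\theta(x_w,\sigma)\le k\lambda^k$. So $w$ has at most one such decision unless $\mu_\theta(x_w)\le k\lambda^k$.

For a fixed decision, the extensions of $w$ have total weight at most
$$\bar q(w)\sum_\omega\big(q(x_w,\sigma,\omega)+C\lambda^k\big)\le(1+C\lambda^k)\,\bar q(w).$$
All extensions of $w$ together weigh at most $M\bar q(w)$. Thus
$$Z_\theta(k+1,0)\le(1+C\lambda^k)Z_\theta(k,0)+MD_\theta(k).$$
Since $\prod_k(1+C\lambda^k)$ is finite, $Z_\theta(k,0)\le C\big(1+\sum_{1\le j<k}D_\theta(j)\big)$. With (6), this gives
$$h(\theta)\le\max\{0,\ h(\theta_0)+2\eta-\chi\}\qquad\text{for almost every }\theta\in\Theta.\tag{7}$$

*Step 3: $h=0$ almost everywhere.* For each integer $j\ge0$, let
$$E_j=\{\theta\in U:\ j\chi/2<h(\theta)\le(j+1)\chi/2\}.$$
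Apply (7) with $\theta_0\in E_j$ and $\eta=\chi/4$. Almost every parameter near $\theta_0$ has $h\le j\chi/2$, so it lies outside $E_j$. Countably many such neighborhoods cover $E_j$. Hence every $E_j$ is null.

*Step 4: regularity.* Fix $\eta>0$. Cover $\{h=0\}$ by countably many balls from Step 1 with centers in that set. For almost every $\theta$, we obtain an $\varepsilon_0$ for which
$$Z_\theta(k,\varepsilon_0)\le Ce^{\eta k},\qquad D_\theta(k)\le C\lambda^ke^{2\eta k}\qquad\text{for all }k\ge1.\tag{8}$$
Intersect these sets of full measure over rational $\eta>0$. Property (i) follows.

For the other properties, we may assume $\varepsilon\le1$. Let $m$ be the largest integer with $\lambda^m\ge\varepsilon$. Small $m$ is handled by enlarging $C$.

Suppose first that $k\ge m$. On the event in (ii), the last $m$ letters form an $\varepsilon_0$-tight word $w$, and (2) gives $\mu_\theta(x_w)\le m\lambda^m$. Conditionally on the first $k-m$ steps, the word $w$ has probability at most $\bar q(w)$. The event therefore has probability at most
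$$D_\theta(m)\le C\varepsilon^{1-2\eta/\chi}.$$

If $k<m$, apply this bound with $\lambda^k$ in place of $\varepsilon$. This proves (ii). If $k<m$ and $x_0=\bar x$, the second sum in $D_\theta(m)$ bounds the probability directly. This proves (iii). In both cases $2\eta/\chi$ can be made arbitrarily small. ■

Informally, the weight of the tight words can only grow through near-ties. For most parameters, near-ties carry an exponentially small share of that weight, so exponential growth cannot sustain itself.

### 4.2 Which costs are typical

Fix an integer $T\ge0$ with $\gamma^{T+1}<1-\gamma$. Call a state a *junction* if two different decisions can each lead back to it within $T$ steps. By Assumption 2, the map of a nonempty word has at most one fixed point. So there are finitely many junctions.

**Proposition 8** *Let Assumptions 1 and 2 hold.*

*(i) Enlarge the location to store the last $2T$ letters, with blanks before time zero. Add to $g$ one constant price for each enlarged location and decision. This family is transversal on $\mathbb R^N$. If $\gamma<1/2$, one price per decision suffices.*

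*(ii) Suppose the $X_\ell$ are subsets of Euclidean space and there is no junction. Add to $g$ one polynomial for each location and decision. For a sufficiently large degree bound, this family is transversal on $\mathbb R^N$.*

*(iii) Suppose all locations belong to one player. Let $\varphi_1,\varphi_2,\dots$ have summable Lipschitz norms, including the supremum norm, and let their span be dense in the continuous functions of $(x,\sigma)$. Draw the $\theta_i$ independently and uniformly from $[-1,1]$. For every law $q$ and every $\bar x$, the cost $g+\sum_i\theta_i\varphi_i$ is almost surely $q$-regular.*

*Proof:* For a Lipschitz function $\varphi$, let $I_\varphi(x,\sigma)$ be the interval between the smallest and the largest expected discounted sum of $\varphi$, over all strategies of both players that start with $\sigma$ at $x$. Say that $\varphi$ *separates* $\sigma$ and $\sigma'$ at $x$ if their intervals are disjoint. By Lemma 3, this condition is open in $x$, and in $\varphi$ for the supremum norm.

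Adding $t\varphi$ to any cost, with $t>0$, changes $Q(x,\sigma)$ by an element of $tI_\varphi(x,\sigma)$. So along a separating direction, $Q(x,\sigma)-Q(x,\sigma')$ is monotone, with absolute slope at least the distance between the intervals.

Suppose every pair of decisions at every state of a compact set is separated by a member of the span of the family. By compactness, finitely many directions suffice, with a common positive slope bound. Fubini's theorem along these directions then proves (4) on that set.

(i) Two different decisions cannot both lead back to the same enlarged location within $T$ steps. Indeed, let the stored letters be $a_{-2T},\dots,a_{-1}$. A return after $s\le T$ steps forces this string to have period $s$, and forces the first new letter to be $a_{-s}$. For returns after $s$ and $t$ steps, the first letters are thus equal, since $a_{-s}=a_{-s-t}=a_{-t}$.

Name a given pair so that $\sigma'$ does not lead back. Let $\varphi$ be the indicator of this location and the decision $\sigma$. Its discounted sum is at least 1 after $\sigma$, and at most $\gamma^{T+1}/(1-\gamma)<1$ after $\sigma'$. So it separates the pair. For $\gamma<1/2$, take $T=0$ and the indicator of $\sigma$ alone.

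(ii) Let $x$ not be a junction, and name the pair so that $\sigma'$ does not lead back to $x$ within $T$ steps. Finitely many states are reachable in steps $1,\dots,T$ after $\sigma'$, and none equals $x$. Choose a Lipschitz $\varphi$ with values in $[0,1]$ that equals 1 at $(x,\sigma)$ and vanishes at $(x,\sigma')$ and at those states. It separates the pair, as in (i). By openness, every dense space of Lipschitz functions contains a separating member. Compactness then bounds the polynomial degree.

(iii) At a junction $z$, the value $V(z)$ is concave or convex in each $\theta_i$. Almost surely, all its partial derivatives exist. The expected cost of an optimal strategy is affine in $\theta_i$ and touches $V(z)$, so its slope is that partial derivative. By density, all optimal strategies from $z$ then have the same discounted occupation measure. A tie at $z$ would give two optimal feedbacks, one using a certain pair $(z,\sigma)$ and one never using it. Hence, almost surely, no junction has a tie.

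For some rational $r>0$, the margin therefore exceeds $r$ on the closed $r$-neighborhood of the junctions. By the argument in (ii), the first $N(r)$ functions separate all pairs on the complement of the open $r$-neighborhood. Freeze the remaining coefficients. The resulting family is transversal on the open set of parameters where the margin exceeds $r$ on the closed neighborhood.

The proof of Theorem 7 gives (8) almost everywhere on this open set. Conditions (8) are Borel in the coefficients. Fubini's theorem and a countable union over $r$ finish the proof. ■

Part (iii) says that regularity is prevalent in the sense of [14]. In all three parts, the perturbation can be arbitrarily small.

## 5 Planning rates and closed-loop guarantees

### 5.1 Convergence rate of the certification bounds

**Theorem 9** *Consider the Markov case under Assumptions 1 and 2.*

*(i) If the cost is regular for the tilted chain, then for every $\eta>0$ Algorithm 1 achieves*
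$$\varepsilon_n=O\big(n^{-(1-\beta)/\beta+\eta}\big),$$
*uniformly over the root state.*

*(ii) For every cost, every root state and every rule for choosing the $n$ expansions, the tree bounds of Section 3 have gap $\Omega(n^{-(1-\beta)/\beta})$.*

*Proof:* (i) Take $\varepsilon_0$ from Definition 6, and choose $m\ge1$ with $GH\gamma^{m(1-\beta)}\le(1-\gamma)\varepsilon_0$.

Suppose the leaf $w$ is about to be expanded, and let $y$ be an ancestor at least $m$ levels above it. Every leaf $w'$ of the optimistic subtree has $c(w')\le c(w)\le\gamma^mc(y)$. By (3),
$$\sum_{w'\text{ below }y}\frac{c(w')}{c(y)}\le H\gamma^{m(1-\beta)}.$$
Lemma 4 shows that the decision at $y$ has regret at most $\varepsilon_0$. So every expanded word consists of an $\varepsilon_0$-tight word followed by at most $m$ letters.

Let $t\in(0,1)$. A word with $c(w)\ge t$ has $q(w)\ge t^\beta/H$ and length at most $\log t/\log\gamma$. By Definition 6(i), at most $Ct^{-\beta}e^{\eta k}$ tight words of length $k$ have $c(w)\ge t$. Sum over $k$ and allow $m$ further letters. At most $Ct^{-\beta-\eta'}$ expanded nodes have $c(w)\ge t$, where $\eta'=\eta/\log(1/\gamma)$.

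For large $n$, choose $t$ so that this bound equals $n/2$. Some expanded leaf then has $c(w)<t$. At that iteration, all leaves of the optimistic subtree have $c<t$. By Lemma 4 and (3), the gap is at most $GHt^{1-\beta}/(1-\gamma)$, and it cannot increase afterwards. Thus $\varepsilon_n\le Cn^{-(1-\beta)/(\beta+\eta')}$, with $\eta'$ arbitrarily small.

(ii) Select a decision minimizing $B(w,\sigma)$ at controller nodes, and one maximizing $L(w,\sigma)$ at adversary nodes. The gap at a node is at least the gap of the selected decision. So the root gap is at least $\frac G{1-\gamma}\sum c(w)$, summed over the leaves of the resulting subtree. There are at most $Mn$ such leaves. By (3) and Hölder's inequality,
$$H^{-1}\le\sum c(w)^\beta\le\Big(\sum c(w)\Big)^\beta(Mn)^{1-\beta},$$
which proves the claim. ■

The exponent $(1-\beta)/\beta$ is the one obtained in [4, Theorem 13] for PS, where nothing is optimized. The lower bound concerns these tree bounds only. Methods that use known contraction constants may do better.

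### 5.2 Closed-loop, receding-horizon application

Decisions with regret at most $\varepsilon$ always lose at most $\varepsilon/(1-\gamma)$. For regular costs the loss is of higher order.

**Theorem 10** *Let Assumptions 1 and 2 hold. Suppose the controller always takes decisions of regret at most $\varepsilon$, while the adversary, if present, uses any strategy. Let $J$ be the expected cost from $\bar x$. For every $\eta>0$, the following hold as $\varepsilon\to0$, uniformly over these strategies.*

*(i) If the cost is $p$-regular, then $J\le V(\bar x)+O(\varepsilon^{2-\eta})$.*

*(ii) In the Markov case, if the cost is regular for the tilted chain, then*
$$J\le V(\bar x)+O(\varepsilon^{1+1/\beta-\eta}).$$
*In particular, Algorithm 1 in receding horizon, with budget $n$ per step, loses $O(n^{-(1-\beta^2)/\beta^2+\eta})$.*

*Proof:* Telescoping (1) gives
$$J-V(\bar x)=\mathrm E\sum_k\pm\gamma^kR(x_k,\sigma_k),$$
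with a plus sign at controller steps and a minus sign at adversary steps.

Let $\varepsilon\le(1-\gamma)\varepsilon_0$, and let $\tau$ be the first step whose regret exceeds $\varepsilon_0$. If $\tau$ is finite, that step belongs to the adversary. The terms from $\tau$ onward then sum to at most $\gamma^\tau(-\varepsilon_0+\varepsilon/(1-\gamma))\le0$. Moreover, the controller's regret can be nonzero only when $\mu(x_k)\le\varepsilon$. Hence
$$J-V(\bar x)\le\varepsilon\sum_k\gamma^k\Pr\big(\tau\ge k,\ \mu(x_k)\le\varepsilon\big).\tag{9}$$
Definition 6(iii) proves (i).

For (ii), let $A_k$ be the set of words of length $k$ that realize the event in (9) under the given strategies. Apply Definition 6(iii) to the same strategies, with outcomes drawn from the tilted chain. This gives $\sum_{A_k}q(w)\le C\varepsilon^{1-\eta}$. The $k$th term of the sum in (9) is therefore
$$\sum_{A_k}c(w)\le\Big(\sum_{A_k}c(w)^\beta\Big)^{1/\beta}\le C\varepsilon^{(1-\eta)/\beta}.$$
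This term is also at most $\gamma^k$. Summing the smaller of the two bounds gives $O(\varepsilon^{(1-\eta)/\beta}\log(1/\varepsilon))$. Since $\eta$ is arbitrary, the first claim in (ii) follows. The second follows from Theorem 9(i). ■

### 5.3 Long-run behavior of the optimal closed loop

Fix a Borel optimal feedback for both players, for example by breaking ties in a fixed order. The state is then a Markov chain. Write $\|F\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant of a function $F$.

**Theorem 11** *Let Assumptions 1 and 2 hold, and let the cost be $p$-regular. There are an integer $\Delta\ge1$ and constants $C$ and $r<1$ with the following property. For every initial state $x$ there are probability measures $\nu_{x,k}$, $\Delta$-periodic in $k$, such that*
$$\Big|\mathrm E_xF(x_k)-\int F\,d\nu_{x,k}\Big|\le Cr^k\|F\|_{\rm Lip}$$
*for all Lipschitz $F$. Their average over a period is stationary. The chain has finitely many ergodic stationary distributions.*

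*Proof:* Let $\mathcal P$ be the transition operator, acting on bounded Borel functions with the supremum norm. We derive an operator renewal equation, a technique used for other systems in [19].

*Step 1: coupling.* Fix $m\ge1$. Run the chain for $m$ steps, producing a word $w_m$, and start a second copy at $x'_m=x_{w_m}$. Couple the next letters of the two copies maximally. Let $\tau\ge m$ be the first step at which they differ, and let the copies run independently afterwards.

For $m\le j\le\tau$, the states $x_j$ and $x_j'$ are images under the same word of length $j$, so $d(x_j,x'_j)\le C\lambda^j$. Their decisions can differ only if $\mu(x_j)\le C\lambda^j$. If their decisions agree, the outcomes differ with probability at most $C\lambda^j$. Definition 6(ii), with $\eta=1/2$, gives
$$\Pr(\tau=j)\le C\lambda^{j/2},\tag{10}$$
with $C$ independent of $x$ and $m$.

Let $\mathbf P_x$ be the distribution of the infinite word generated from $x$. By (10), it is within $C\lambda^{m/2}$ in total variation of a mixture of finitely many fixed distributions. These are given by a word $w$ of length $m$ followed by a sample of $\mathbf P_{x_w}$. Since $m$ is arbitrary, the family $\{\mathbf P_x\}$ is totally bounded in total variation.

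*Step 2: renewal equation.* Define
$$\mathcal AF(x)=\mathrm E\,F(x'_m),\qquad \mathcal B_jF(x)=\mathrm E\big[(F(x_{j+1})-F(x'_{j+1}))\mathbf 1_{\tau=j}\big].$$
The operator $\mathcal A$ has finite rank, and $\|\mathcal B_j\|\le C\lambda^{j/2}$. Splitting $\mathrm E[F(x_k)-F(x_k')]$ according to $\tau$ gives, for $k\ge m$,
$$\mathcal P^kF=\mathcal A\mathcal P^{k-m}F+\sum_{j=m}^{k-1}\mathcal B_j\mathcal P^{k-j-1}F+O(\lambda^k\|F\|_{\rm Lip}).$$

For $|z|<1$, put $\mathcal U(z)=\sum_kz^k\mathcal P^k$, viewed as an operator from Lipschitz functions to bounded functions. Put also $\mathcal B(z)=\sum_{j\ge m}z^{j+1}\mathcal B_j$. The last display shows that
$$\big(I-\mathcal B(z)-z^m\mathcal A\big)\,\mathcal U(z)$$
extends analytically to $|z|<1/\lambda$.

Take $m$ so large that $\|\mathcal B(z)\|\le1/2$ for $|z|\le\lambda^{-1/4}$. Since $\mathcal A$ has finite rank, inverting $I-\mathcal B(z)-z^m\mathcal A$ reduces to inverting a finite matrix. That matrix is analytic in $z$ and equals the identity at $z=0$. By Cramer's rule, $\mathcal U$ extends meromorphically to $|z|<\lambda^{-1/4}$, with principal parts of finite rank.

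Inside the unit disc, $\|\mathcal U(z)\|\le1/(1-|z|)$. So the finitely many poles on the unit circle are simple. Subtracting them and using Cauchy's estimates gives
$$\mathcal P^kF=\sum_\zeta\zeta^k\Pi_\zeta F+O(r^k\|F\|_{\rm Lip})\tag{11}$$
for some $r<1$. The sum is finite, $|\zeta|=1$, and each $\Pi_\zeta$ is nonzero and has finite rank.

*Step 3: each $\zeta$ is a root of unity.* Choose $F$ with $\psi=\Pi_\zeta F\ne0$. By (11), $\psi$ is the uniform limit of the Cesàro averages of $\zeta^{-k}\mathcal P^kF$. Hence $\mathcal P\psi=\zeta\psi$, and the bounded martingale $\zeta^{-k}\psi(x_k)$ has an almost sure limit $Y$.

On $\{\tau=\infty\}$, the two copies in Step 1 approach each other. The Cesàro formula and (10) therefore give
$$\mathrm E|\psi(x_m)-\psi(x_{w_m})|\le C\lambda^{m/2}\qquad\text{for every }m.$$
So $Y=\lim_m\zeta^{-m}\psi(x_{w_m})$ almost surely. This is one function of the infinite word, the same for all initial states.

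Start from a state with $\psi(x)\ne0$. By martingale convergence, the conditional mean of $Y$ given the first $k$ steps tends to $Y$, and its conditional variance tends to zero. Choose a path on which these limits hold and $Y=y\ne0$. Along this path, the distribution of $Y$ under $\mathbf P_{x_k}$ concentrates near $\zeta^ky$.

Suppose $\zeta$ is not a root of unity. For each $s$, the points $\zeta^ky,\dots,\zeta^{k+s}y$ are distinct, with mutual distances independent of $k$. For large $k$, the distributions $\mathbf P_{x_k},\dots,\mathbf P_{x_{k+s}}$ are then pairwise at distance at least $1/2$. As $s$ is arbitrary, this contradicts total boundedness.

*Step 4: steady states.* Choose $\Delta$ with $\zeta^\Delta=1$ for all $\zeta$ in (11). Since $X$ is compact, (11) gives the measures $\nu_{x,k}$ and the stated rate.

The sets $\{\mu<\varepsilon\}$ are open, so Definition 6(ii) passes to the limit and gives $\nu_{x,k}(\mu=0)=0$. Away from ties, the feedback is locally constant, and $\mathcal PF$ is continuous for continuous $F$. Hence one step of the chain maps $\nu_{x,k}$ to $\nu_{x,k+1}$, and the average over a period is stationary.

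Finally, every stationary distribution $\nu$ satisfies $\int F\,d\nu=\int\Pi_1F\,d\nu$. So the stationary distributions lie in a finite-dimensional space. Distinct ergodic ones are mutually singular, hence linearly independent, and their number is finite. ■

When every decision has a single outcome, each $\nu_{x,k}$ is a point mass and the periodic regimes are limit cycles.

## 6 Examples

### 6.1 Double tank with a random leak

We add a leak to the double tank of [4, Section 6.4]:
$$\dot x_1=\sigma-\sqrt{x_1},\qquad \dot x_2=\sqrt{x_1}-\omega\sqrt{x_2},\qquad\sigma,\omega\in\{1,2\}.$$
Both switches are held constant over each sampling interval. The set $[1,4]\times[1/4,4]$ is invariant.

The difference $\delta$ between two trajectories with the same switches satisfies $\dot\delta_1=-a\delta_1$ and $\dot\delta_2=a\delta_1-b\delta_2$, with time-varying $a,b\ge1/4$. So $2|\delta_1|+|\delta_2|$ decays at rate at least $1/8$, and Assumption 2 holds. By Proposition 8(iii), our results apply to almost every small perturbation of the quadratic tracking cost.

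Take $\gamma=0.98$, and let the leak $\omega=2$ occur independently with probability $10^{-3}$ per step. Then $\beta$ solves
$$(0.999\gamma)^\beta+(0.001\gamma)^\beta=1,$$
so $\beta\approx0.625$. The gap has exponent about $0.60$ in the budget, and the closed-loop bound has exponent about $1.56$. Exhaustive search over the two controlled modes has exponent only $\log(1/\gamma)/\log2\approx0.029$, even without leaks. These figures are asymptotic, and our constants are not explicit.

### 6.2 Sharpness of the exponents

Let $x_{k+1}=(x_k+\omega_k)/2$ on $[0,1]$, with independent fair bits $\omega_k$ and $\bar x=0$. Let $\sigma\in\{0,1\}$ and $g_\theta=1+\sigma(x-\theta)$, with $\theta\in(0,1)$. Then $\mu(x)=|x-\theta|$ and $\beta=\log2/\log(2/\gamma)$.

The state $x_k$ is uniform on the multiples of $2^{-k}$ in $[0,1)$. For small $\varepsilon$, $\Pr(\mu(x_k)\le\varepsilon)$ therefore tends to $2\varepsilon$. So near-ties occur for every $\theta$, and the exponent 1 in the margin law is optimal.

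Now choose $k$ with $\varepsilon/4<2^{-k}\le\varepsilon/2$. Some possible value of $x_k$ has margin in $[\varepsilon/2,\varepsilon]$. A controller that errs only there has regrets at most $\varepsilon$, and it loses at least
$$\frac\varepsilon2\Big(\frac\gamma2\Big)^k\ge\frac\varepsilon2\Big(\frac\varepsilon4\Big)^{1/\beta}.$$
So the exponent $1+1/\beta$ in Theorem 10 is optimal over such controllers.

### 6.3 Non-expansion is not enough

On the set $\{(y,s):s\ge0,\ |y|+2s\le1\}$, consider the deterministic modes and costs
$$f_\sigma(y,s)=(y+\sigma s,\ s/2),\qquad g_\theta=\sigma(y-\theta),\qquad\sigma=\pm1,$$
with $\gamma<1/2$. The modes are non-expansive for the norm $|y|+2|s|$. The family is transversal, because the function $-\sigma$ separates the two decisions.

The difference $Q(\cdot,+1)-Q(\cdot,-1)$ is strictly decreasing and Lipschitz in $\theta$, and vanishes at $\theta=y$ by symmetry. From $(0,1/2)$, the optimal controller thus performs a binary search for $\theta$. For every $\theta\in(-1,1)$, we get $|y_k-\theta|\le2^{-k}$ and $\mu(x_k)=O(2^{-k})$. None of these costs is regular. Without contraction, the state can retain enough information about the cost to approach a tie.

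## 7 Conclusions and future work

For contracting dual switching systems with Lipschitz data and typical costs, the probability of an $\varepsilon$-tie is at most nearly linear in $\varepsilon$. With irreducible, non-deterministic Markov disturbances, one spectral quantity then determines the certification exponent of optimistic planning and bounds its closed-loop loss. The same margin law gives exponential convergence of the optimal closed loop, in distribution, to a periodic regime.

Several questions remain open. Our results do not decide whether a particular cost is regular, and they give no explicit constants. We do not know whether one price per mode suffices for almost every $\gamma\ge1/2$. It would also be useful to replace uniform contraction by contraction on average, so as to admit unstable fault modes.
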